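# SECOND-ORDER APPROXIMATE KKT CONDITIONS FOR GENERALIZED BILEVEL OPTIMIZATION WITH A LOCALLY BOUNDED LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilevel problems whose lower level is a variational inequality over a set that is bounded, locally uniformly in the upper-level variable. El Idrissi, Kalmoun and Lafhim derived a first-order approximate KKT (AKKT) condition for local solutions under a constraint qualification on the whole lower-level set. We prove a second-order AKKT condition that requires neither a constraint qualification nor convexity. More generally, every saddle point of order $s$, defined by local linking, is a limit of approximate KKT points of Morse index at most $s$. Local solutions are the case $s=0$. The condition uses the derivatives of the data when these are $C^2$, and those of arbitrary smooth approximations when they are only Lipschitz. For sufficiently smooth convex lower levels satisfying linear independence and nondegeneracy conditions, we prove the converse for sequences with one test point. In that setting the condition with $s=0$ characterizes local optimality.

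**Keywords.** Approximate KKT conditions; Bilevel optimization; Gap function; Morse index; Variational inequality.

## 1. INTRODUCTION

In a generalized bilevel optimization problem, the follower's response solves a variational inequality. The problem reads

$$\min_{x,y} f(x,y)\quad\text{subject to}\quad g(x)\le 0,\quad y\in S(x), \tag{1.1}$$

where $S(x)$ consists of all $y\in Y(x)=\{z\in\mathbb R^m: G(x,z)\le0\}$ such that

$$\langle F(x,y),y-z\rangle\le 0\qquad\forall z\in Y(x). \tag{1.2}$$

Here $x\in\mathbb R^n$, and the data $\mathscr D=(f,g,F,G)$ are locally Lipschitz with values in $\mathbb R$, $\mathbb R^p$, $\mathbb R^m$ and $\mathbb R^q$. We write $u=(x,y)$ and $\Omega=\{u: g(x)\le0,\ G(u)\le0\}$, and we denote the feasible set of (1.1) by $\Theta$.

KKT conditions for (1.1) were obtained by exact penalization in [2]. El Idrissi, Kalmoun and Lafhim [1] introduced an approximate version. Their main result [1, Theorem 5.1] states that a local solution $\bar u=(\bar x,\bar y)$ is an AKKT point under two hypotheses. The first is equivalent to

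$$\bigcup_{\|x-\bar x\|\le\varepsilon_0}Y(x)\ \text{ is bounded for some }\varepsilon_0>0. \tag{H}$$

The second is that, for all $x$ near $\bar x$ and all $z\in Y(x)$,

$$\mathscr M_x(z):=\{\lambda\ge0:\ 0\in\partial_yG(x,z)^\top\lambda,\ G(x,z)^\top\lambda=0\}=\{0\}. \tag{1.3}$$

They pass from AKKT to KKT under further assumptions, including boundedness of the penalty multipliers [1, Theorem 6.1]. Their AKKT condition is of first order, and it can hold at a given point for every smooth objective (Example 5.1).

Sequential conditions without constraint qualifications are known at first order for smooth and Lipschitz programs [3, 4], and at second order for $C^2$ programs [5]. These results do not cover (1.1) without (1.3). The gap function is then only upper semicontinuous, lower-level multipliers may not exist, and $\Theta$ need not be closed. For instance, if $Y(x)=\{y\in[0,1]:x^2y\le0\}$ and $F=-1$, then $0\in S(x)$ exactly when $x\neq0$. Pointwise second-order conditions for generalized equation constraints are developed in [6].

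The closest work on limits of approximate sequences is that of Bai, Zeng and Zhang [7]. For smooth convex lower-level programs satisfying constraint qualifications, they show that first-order sequences for a regularized gap function have C-stationary limits. These limits need not be M-stationary, and a slack reformulation restores M-stationarity. For complementarity constraints, second-order information is known to yield M-stationary limits [8, 9]. Lämmel and Shikhman [10] bound the C-index of [11] by the Morse index of nondegenerate KKT points of the Scholtes regularization.

**Our contributions.** Theorem 4.1 strengthens [1, Theorem 5.1] in three ways.

1. The conclusion contains a second-order condition, together with residuals scaled by the penalty multipliers. For Lipschitz data it is stated for smooth approximations.
2. Only (H) is assumed. There is no constraint qualification, convexity or calmness hypothesis.
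3. It applies to saddle points of every order $s$, and it bounds the Morse index of the sequence by $s$.

For sufficiently smooth convex lower levels, under a lower-level qualification and MPCC-LICQ, Theorem 5.1 shows that a sequence with one test point and index at most $s$ has a limit of C-index at most $s$. Its penalty multipliers are unbounded. With lower-level linear independence and nondegeneracy, the condition becomes an equivalence (Corollary 5.1). We know of no earlier second-order sequential condition for (1.1) that is free of constraint qualifications.

The proof uses several established ideas: penalization as in [1, 3, 5], the index bound of Lazer and Solimini [12], localization on a dual set in the spirit of [13], integral smoothing of a maximum as in [14], and local reduction from semi-infinite programming [15].

**Paper organization.** Section 2 contains two analytic lemmas. Section 3 constructs a penalty function and localizes its critical points. Section 4 proves the main theorem. Section 5 relates it to pointwise conditions, and Section 6 concludes.

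## 2. PRELIMINARIES

We write $t_+=\max\{t,0\}$, componentwise for vectors. The symbol $\partial$ denotes the basic subdifferential, $\nabla$ a gradient or Jacobian, and $H[d]^2=d^\top Hd$. The $C^2$ norm of a function is the largest of the suprema of its absolute value, its gradient norm and its Hessian norm. We regard $g$ as a function of $u$ when convenient.

The first lemma is a finite-dimensional form of the index bound in [12].

**Lemma 2.1.** *Let $R\in C^\infty(\mathbb R^{n+m})$ be coercive, and let $D\subset\mathbb R^s$ be a closed ball centered at $0$. Let $\Gamma:D\to\mathbb R^{n+m}$ and $\pi:\mathbb R^{n+m}\to\mathbb R^s$ be continuous, with $\pi\circ\Gamma=\mathrm{id}$. Suppose that*

$$R<b_0\ \text{ on }\Gamma(\operatorname{bd}D),\qquad R\ge b_0\ \text{ on }\pi^{-1}(0),\qquad R\le b_1\ \text{ on }\Gamma(D).$$

*Then $R$ has a critical point with value in $[b_0,b_1]$ at which $\nabla^2R$ has at most $s$ negative eigenvalues.*

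*Proof.* For $s=0$, take a global minimizer. Let $s\ge1$, and let $\kappa\in(0,1)$ satisfy $R<b_0-3\kappa$ on $\Gamma(\operatorname{bd}D)$. Add to $R$ a small generic linear function, cut off outside a large ball. By Sard's theorem, this gives $R'$ with $\|R'-R\|_{C^2}<\kappa$ whose critical points in $\{R'\le b_1+2\}$ are nondegenerate.

Choose regular values $b_0'\in(b_0-2\kappa,b_0-\kappa)$ and $b_1'\in(b_1+\kappa,b_1+2\kappa)$ of $R'$. The composition

$$(D,\operatorname{bd}D)\xrightarrow{\ \Gamma\ }(\{R'\le b_1'\},\{R'\le b_0'\})\xrightarrow{\ \pi\ }(\mathbb R^s,\mathbb R^s\setminus\{0\})$$

is the inclusion, so the middle pair has nonzero $s$-th homology. Up to homotopy, the larger sublevel set arises from the smaller by attaching one $i$-cell for each critical point of index $i$ between the two levels [16, §3]. Hence one such point has index $s$. Let $\kappa\downarrow0$ and take a cluster point. The number of negative eigenvalues cannot increase in the limit. ☐

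The second lemma describes the Hessian of a smoothed maximum.

**Lemma 2.2.** *Let $\psi$ be $C^2$ on $\mathbb R^{n+m}\times\mathbb R^m$, let $C\subset\mathbb R^m$ be a closed ball, and put*

$$V(u)=\max_{z\in C}\psi(u,z),\qquad V^T(u)=T\log\int_Ce^{\psi(u,z)/T}\,dz .$$

*Then $V^T$ is $C^2$, and $V^T\to V$ uniformly on compact sets as $T\downarrow0$. Let $u_T\to u$ along a sequence $T\downarrow0$, and let $Z$ be the set of maximizers at $u$. Along a subsequence, there is a probability measure $\gamma$ on $Z$ with the following properties.*

(a) *$\nabla V^T(u_T)\to\int\nabla_u\psi(u,z)\,d\gamma(z)$.*

(b) *Suppose $Z\subset\operatorname{int}C$ and $\nabla^2_{zz}\psi(u,z)\prec0$ on $Z$. Then $Z$ is finite, and each $z\in Z$ continues to a local maximizer $z_T\to z$ of $\psi(u_T,\cdot)$. If $d_T\to d$ and $\langle\nabla_u\psi(u_T,z_T),d_T\rangle$ is the same for all $z\in Z$, then*

$$\limsup\nabla^2V^T(u_T)[d_T]^2\le\sum_{z\in Z}\gamma(\{z\})\max_{e\in\mathbb R^m}\nabla^2\psi(u,z)[(d,e)]^2 .$$

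*Proof.* Uniform convergence follows from uniform continuity of $\psi$ on compact sets. Let $\gamma_T$ be the probability measure on $C$ with density proportional to $e^{\psi(u_T,\cdot)/T}$. Differentiation under the integral gives $\nabla V^T(u_T)=\int\nabla_u\psi\,d\gamma_T$ and

$$\nabla^2V^T(u_T)[d_T]^2=\int\nabla^2_{uu}\psi[d_T]^2\,d\gamma_T+\frac1T\operatorname{Var}_{\gamma_T}\langle\nabla_u\psi,d_T\rangle .$$

Outside any fixed neighborhood of $Z$, the mass of $\gamma_T$ is $O(e^{-\kappa/T})$ for some $\kappa>0$. Taking a weak limit $\gamma$ proves (a).

For (b), the points $z_T$ come from the implicit function theorem. Let $m_T$ be the common value in the statement, and bound the variance by the mean of $(\langle\nabla_u\psi,d_T\rangle-m_T)^2$. On a small ball about $z\in Z$, the functions $\psi(u_T,\cdot)$ are uniformly strongly concave. Substitute $z'=z_T+\sqrt T\zeta$ there. By dominated convergence with a Gaussian majorant, the conditional mean of $T^{-1}(\langle\nabla_u\psi,d_T\rangle-m_T)^2$ on this ball tends to

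$$d^\top\nabla^2_{uz}\psi\,(-\nabla^2_{zz}\psi)^{-1}\nabla^2_{zu}\psi\,d .$$

Adding $\nabla^2_{uu}\psi[d]^2$ gives the maximum over $e$. The complement of these balls contributes $O(T^{-1}e^{-\kappa/T})$. ☐

## 3. ONE-LEVEL APPROXIMATION

The gap function is $\varphi_{GF}(u)=\sup_{z\in Y(x)}\langle F(u),y-z\rangle$, and $Z(u)$ denotes its set of maximizers. On $\Omega$, the gap function is nonnegative and vanishes exactly on $\Theta$.

Fix $\bar u\in\Theta$ satisfying (H). Let $C$ be a closed ball whose interior contains the set in (H) and the closed ball of radius $\varepsilon_0$ about $\bar y$. Put

$$P(x,z)=\tfrac13\sum_jG_j(x,z)_+^3,\qquad P_0(u)=\tfrac13\sum_ig_i(x)_+^3+P(x,y).$$

The minimum $c_0$ of $P(x,z)$ over $\|x-\bar x\|\le\varepsilon_0$ and $z\in\operatorname{bd}C$ is positive. Let $B$ be a closed ball about $\bar u$, of radius at most $\varepsilon_0$, on which $P\le c_0/2$. We may shrink $B$ when needed. Define

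$$\varphi_\rho(u)=\max_{z\in C}\{\langle F(u),y-z\rangle-\rho P(x,z)\}.$$

This function is continuous, and the choice $z=y$ gives $\varphi_\rho\ge-\rho P_0$ on $B$. On $\Omega\cap B$ we have $\varphi_\rho\downarrow\varphi_{GF}$ pointwise as $\rho\to\infty$, because the maximizers cluster in $Y(x)$.

This convergence need not be uniform. We therefore use several values of $\rho$ at once.

**Lemma 3.1.** *Let $K\subset\Theta\cap B$ and $K'\subset B\setminus\Theta$ be compact. Let $\varepsilon\in(0,1)$ and $\eta,M>0$. There are positive numbers $\sigma$ and $\mu_r,\rho_r$, $r=1,\dots,N$, with*

$$\sum_r\mu_r^{-1}\le\varepsilon,\qquad\rho_r\ge\mu_r^6,\qquad\sigma\ge2\sum_r\mu_r\rho_r, \tag{3.1}$$

*such that $\Pi=\sigma P_0+\sum_r\mu_r\varphi_{\rho_r}$ satisfies*

$$\Pi\ge\tfrac\sigma2P_0\ \text{ on }B,\qquad\Pi\le\eta\ \text{ on }K,\qquad\Pi\ge M\ \text{ on }K'. \tag{3.2}$$

*If $\varphi_{GF}$ is lower semicontinuous on $\Omega\cap B$, one can take $N=1$.*

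*Proof.* Put $\mu_r=2^r/\varepsilon$ for $r\ge1$. Since $\varphi_\rho\downarrow0$ on $K$, Dini's theorem gives $\rho_r\ge\mu_r^6$ with $\mu_r\varphi_{\rho_r}\le2^{-r}\eta$ on $K$.

The sets $O_N=\{u\in B:\sum_{r\le N}\mu_r\varphi_{\rho_r}(u)>M\}$ are relatively open. On $\Omega\cap B$, the sums increase with $N$ and dominate $\mu_N\varphi_{GF}$. By compactness, some $O_N$ contains $K'\cap\Omega$. On the compact set $K'\setminus O_N$, the function $P_0$ is positive. Choose $\sigma$ satisfying (3.1) and so large that $\sigma P_0/2\ge M$ on this set. Then (3.2) follows from $\varphi_\rho\ge-\rho P_0$.

If $\varphi_{GF}$ is lower semicontinuous, choose $\mu_1\ge1/\varepsilon$ with $\mu_1\varphi_{GF}>M$ on $K'\cap\Omega$. Then choose $\rho_1$ and $\sigma$ as before. ☐

The lower semicontinuity hypothesis holds if $Y$ does not depend on $x$. It also holds near $\bar u$ if the functions $G_j(x,\cdot)$ are convex and Slater's condition holds at $\bar x$. In that case the supremum defining $\varphi_{GF}$ can be restricted to $\{z:G(x,z)<0\}$.

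**Definition 3.1.** A point $\bar u\in\Theta$ is a *saddle point of order $s$* if there are a closed ball $D\subset\mathbb R^s$ centered at $0$, a continuous map $\Gamma:D\to\Theta$ with $\Gamma(0)=\bar u$, and a continuous map $\pi$ from a neighborhood of $\bar u$ to $\mathbb R^s$, such that $\pi\circ\Gamma=\mathrm{id}$ and

$$f\le f(\bar u)\ \text{ on }\Gamma(D),\qquad f\ge f(\bar u)\ \text{ on }\Theta\cap\pi^{-1}(0)\text{ near }\bar u .$$

Since $\mathbb R^0=\{0\}$, the saddle points of order $0$ are exactly the local optimal solutions. No strictness or isolation is required.

For such a point we normalize $f(\bar u)=0$. We shrink $B$ so that $\pi$ is defined on $B$ and $f\ge0$ on $\Theta\cap B\cap\pi^{-1}(0)$.

**Lemma 3.2.** *Let $\bar u$ be a saddle point of order $s$, and let $\varepsilon\in(0,1)$ be smaller than the radius of $B$. There are compact sets $K\subset\Theta\cap B$ and $K'\subset B\setminus\Theta$, numbers $\eta\in(0,\varepsilon)$ and $M>0$, and smooth functions $\chi_0,\chi$ with*

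$$\|\chi_0\|_{C^2}+3\eta\|\chi\|_{C^2}\le\varepsilon, \tag{3.3}$$

*that have the following property. Let $\Pi:B\to[0,\infty)$ be continuous, with $\Pi\le\eta$ on $K$ and $\Pi\ge M$ on $K'$. Let $J\in C^2(\mathbb R^{n+m})$ satisfy $|J-f-\Pi|<\eta$ on $B$. Then there are $u$ and $t$, with $\|u-\bar u\|\le\varepsilon$ and $|t|\le3\eta$, such that $J+\chi_0-t\chi$ has value zero, gradient zero and at most $s$ negative Hessian eigenvalues at $u$.*

*Proof.* Extend $\pi|_B$ by composing it with the projection onto $B$. Let $U$ be the open ball of radius $\varepsilon/2$ about $\bar u$. Shrink $D$ so that $K:=\Gamma(D)\subset U$, and set

$$K_0=\Gamma(\operatorname{bd}D),\qquad E=\pi^{-1}(0),\qquad E_0=(E\cap B)\setminus U .$$

Then $K\cap E_0=K_0\cap E=\varnothing$. A small multiple of a difference of two bump functions gives $\chi_0$ and $\theta>0$ with $\|\chi_0\|_{C^2}\le\varepsilon/2$ and

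$$\chi_0\le0\text{ on }K,\quad\chi_0\le-\theta\text{ on }K_0,\quad\chi_0\ge0\text{ on }E,\quad\chi_0\ge\theta\text{ on }E_0 .$$

Let $\chi$ take values in $[0,1]$, equal $1$ on $U$, and be supported in the ball of radius $\varepsilon$ about $\bar u$. Choose $\eta\le\theta/8$ satisfying (3.3). With $f_0=f+\chi_0$, put

$$K'=\{u\in E\cap B:f_0(u)\le-\eta\}\cup\{u\in E_0:f_0(u)\le\theta/2\},\qquad M=\theta+\max_B|f_0| .$$

The set $K'$ is compact and disjoint from $\Theta$.

The conclusion is preserved under $C^2(B)$ limits of $J$, so we may assume $J\in C^\infty$. Let $\zeta$ be a smooth cutoff with values in $[0,1]$, supported in $\operatorname{int}B$ and equal to $1$ near the closed ball of radius $\varepsilon$ about $\bar u$. The coercive function

$$\tilde J=\zeta\,(J+\chi_0)+(1-\zeta)(\theta+\|\cdot-\bar u\|^2)$$

satisfies

$$\tilde J<2\eta\text{ on }K,\quad\tilde J<-6\eta\text{ on }K_0,\quad\tilde J>-2\eta\text{ on }E,\quad\tilde J>3\eta\text{ on }E\setminus U .$$

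Take a regular value $c\in(-\eta,\eta)$ of $\tilde J$. For $\delta\in(0,1)$, put $w=(1-\delta)\chi+\delta$ and $R=(\tilde J-c)/w$. Since $w=1$ on $U$, Lemma 2.1 applies with $b_0=-3\eta$ and $b_1=3\eta$. It gives a critical point $u$ of $R$ with $t:=R(u)\in[-3\eta,3\eta]$. At this point,

$$\tilde J-tw=c,\qquad\nabla(\tilde J-tw)=0,\qquad\nabla^2(\tilde J-tw)=w\nabla^2R .$$

If $u\notin\operatorname{supp}\chi$, then $u$ is a critical point of $\tilde J$ with $|\tilde J(u)-c|\le3\eta\delta$. This is impossible for small $\delta$, because the critical values of $\tilde J$ form a closed set. Thus $u\in\operatorname{supp}\chi$, and $\tilde J=J+\chi_0$ near $u$. Let $\delta\downarrow0$, then let $c\to0$ through regular values, and take cluster points. ☐

## 4. SECOND-ORDER AKKT CONDITIONS

For smooth data, the condition of [1, Definition 5.1] asks for $u^k\to\bar u$ and test points $z_r^k\to z_r\in Z(\bar u)$, $r=1,\dots,n+m+1$. It also asks for convex weights $\gamma^k_r$ and nonnegative multipliers such that, with $k$ suppressed,

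$$\begin{gathered}\nabla f(u)+\nabla g(u)^\top\alpha+\nabla G(u)^\top\beta+\mu\sum_r\gamma_r\,\ell(u,z_r,\lambda_r)\to0,\\ F(u)+\nabla_yG(x,z_r)^\top\lambda_r\to0 .\end{gathered} \tag{4.1}$$

Multipliers of constraints that are inactive in the limit must eventually vanish. Here

$$\ell(u,z,\lambda)=\nabla F(u)^\top(y-z)+\big(-\nabla_xG(x,z)^\top\lambda,\ F(u)\big).$$

We now define the stronger condition.

**Definition 4.1.** Let the data be $C^2$, and let $\bar u\in\Theta$ satisfy (H). Consider a sequence whose $k$-th term consists of a point $u$, multipliers $\alpha,\beta\ge0$, and finitely many levels $r=1,\dots,N$. Each level has numbers $\mu_r,\rho_r>0$, a polynomial $\omega_r$ on $\mathbb R^m$, and a finite set $Z_r$ of test points with positive weights $\gamma_{r,z}$ summing to one. All these objects depend on $k$. Put

$$\psi_r(u,z)=\langle F(u),y-z\rangle-\rho_rP(x,z)-\omega_r(z),\qquad\lambda_{r,z}=\big(\rho_rG_j(x,z)_+^2\big)_{j=1}^q,$$

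so that $\nabla_u\psi_r(u,z)=\ell(u,z,\lambda_{r,z})$. This is an *AKKT sequence of index at most $s$* if the following conditions hold as $k\to\infty$.

- $(\mathscr B_0)$ $u\to\bar u$, $\min_r\mu_r\to\infty$, $\sum_r\mu_r\|\omega_r\|_{C^2(C)}\to0$, and $\max_r\max_{z\in Z_r}\operatorname{dist}(z,Z(\bar u))\to0$.
- $(\mathscr B_1)$ $\nabla f(u)+\nabla g(u)^\top\alpha+\nabla G(u)^\top\beta+\sum_r\mu_r\sum_{z\in Z_r}\gamma_{r,z}\,\ell(u,z,\lambda_{r,z})\to0$.
- $(\mathscr B_2)$ $Z_r$ is the set of maximizers of $\psi_r(u,\cdot)$ over $C$. It lies in $\operatorname{int}C$, and $\nabla^2_{zz}\psi_r(u,z)\prec0$ on it. In particular, $F(u)+\nabla\omega_r(z)+\nabla_yG(x,z)^\top\lambda_{r,z}=0$ for $z\in Z_r$.
- $(\mathscr B_3)$ $\alpha_i>0$ implies $g_i(x)>0$, and $\beta_j>0$ implies $G_j(u)>0$.
- $(\mathscr B_4)$ $\sum_r\mu_r\big(\|g(x)_+\|+\|G(u)_+\|+\max_{z\in Z_r}\|G(x,z)_+\|\big)\to0$.
- $(\mathscr B_5)$ For some $\varepsilon_k\to0$, every $(s+1)$-dimensional subspace of $\mathscr T$ contains a unit vector $d$ with $Q(d)\ge-\varepsilon_k$.

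In $(\mathscr B_5)$, the quadratic form is

$$Q(d)=\nabla^2\big(f+\alpha^\top g+\beta^\top G\big)(u)[d]^2+\sum_r\mu_r\sum_{z\in Z_r}\gamma_{r,z}\max_{e\in\mathbb R^m}\nabla^2\psi_r(u,z)[(d,e)]^2 .$$

The subspace $\mathscr T$ consists of the directions $d$ that are orthogonal to $\nabla g_i(u)$ if $\alpha_i>0$, orthogonal to $\nabla G_j(u)$ if $\beta_j>0$, and such that, for each $r$, the number $\langle\nabla_u\psi_r(u,z),d\rangle$ is the same for all $z\in Z_r$.

The sequence is *simple* if each term has one level, one test point, and $\omega_1(z)=\tau\|z\|^2/2$ with $\tau>0$.

For $s=0$, condition $(\mathscr B_5)$ says that $Q(d)\ge-\varepsilon_k\|d\|^2$ on $\mathscr T$.

**Remark 4.1.** Conditions $(\mathscr B_0)$–$(\mathscr B_3)$ imply (4.1). Put $\mu=\sum_r\mu_r$, apply Carathéodory's theorem to the vectors $(\nabla_xG(x,z)^\top\lambda_{r,z},z)\in\mathbb R^{n+m}$, and pass to a subsequence.

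Without convexity, maximizers can be degenerate or infinite in number. The next lemma removes this difficulty at the points we need. Let $\mathscr P$ be the space of polynomials on $\mathbb R^m$ of degree at most $4(n+m+2)$. Their derivatives of order at most two can be prescribed freely at any $n+m+2$ distinct points $z_i$: use quadratic polynomials multiplied by $\prod_{j\ne i}\|z-z_j\|^4$.

**Lemma 4.1.** *Fix $C^2$ data, $C^2$ functions $h,\chi$ on $\mathbb R^{n+m}$, and numbers $\mu_r,\rho_r>0$, $r=1,\dots,N$. Let $(\omega,a,c)\in\mathscr P^N\times\mathbb R^{n+m}\times\mathbb R$. A* configuration *for $(\omega,a,c)$ consists of a point $u$, a real number $t$, sets $Z_r$ of at most $n+m+2$ points, and real weights with $\sum_{z\in Z_r}\gamma_{r,z}=1$, subject to two requirements. First, $\psi_r(u,\cdot)$ has zero gradient and a common value $v_r$ on $Z_r$. Second,*

$$\begin{aligned}a&=\nabla h(u)-t\nabla\chi(u)+\sum_r\mu_r\sum_{z\in Z_r}\gamma_{r,z}\nabla_u\psi_r(u,z),\\ c&=h(u)-t\chi(u)+\sum_r\mu_rv_r-\langle a,u\rangle .\end{aligned} \tag{4.2}$$

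*For almost every $(\omega,a,c)$, in every configuration all weights are nonzero and all matrices $\nabla^2_{zz}\psi_r(u,z)$, $z\in Z_r$, are nonsingular.*

*Proof.* Fix the cardinalities $n_r=|Z_r|$ and order the points. The variables $(u,t,z,\gamma)$, with distinct points in each level, range over a manifold of dimension

$$n+m+1+m\sum_rn_r+\sum_r(n_r-1).$$

For fixed values of these variables, the first requirement imposes $m\sum_rn_r+\sum_r(n_r-1)$ affine equations on $\omega$. These equations are independent by interpolation, and their coefficients are $C^1$. Hence the solutions $(u,t,z,\gamma,\omega)$ form a $C^1$ bundle of affine spaces, of total dimension $n+m+1+\dim\mathscr P^N$.

The vanishing of a weight defines a null subset of the base. Singularity of a Hessian defines a null subset of each fiber, since the equations leave $\nabla^2\omega_r(z)$ free. By Fubini's theorem, the exceptional solutions form a null subset of the bundle.

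Formulas (4.2) define a $C^1$ map from the bundle to the space of triples $(\omega,a,c)$, which has the same dimension. Such a map sends null sets to null sets. There are only finitely many choices of $(n_r)$, so the proof is complete. ☐

We can now state the main result.

**Theorem 4.1.** *Let $\bar u$ be a saddle point of order $s$ of problem (1.1), for example a local optimal solution with $s=0$. Assume (H).*

(i) *If the data are $C^2$, then $\bar u$ has an AKKT sequence of index at most $s$.*

(ii) *Let the data be locally Lipschitz. Let $\mathscr D^\nu$ be any $C^2$ data converging to $\mathscr D$ uniformly on compact sets, such as mollifications. Then there are $\nu_k\to\infty$ and a sequence satisfying $(\mathscr B_0)$–$(\mathscr B_5)$ whose $k$-th term is formed with $\mathscr D^{\nu_k}$. The sets $C$ and $Z(\bar u)$ remain those of the original problem.*

(iii) *Suppose that the $C^2$ functions $G_j(x,\cdot)$ used in (i) or (ii) are convex for all $x$ in a fixed neighborhood of $\bar x$. Then one can take $\omega_r(z)=\tau\|z\|^2/2$ with $\tau>0$, and each $Z_r$ is a singleton. If also $\varphi_{GF}$ is lower semicontinuous on $\Omega$ near $\bar u$, the sequence can be taken simple.*

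*Proof.* Part (i) is part (ii) for a constant sequence $\mathscr D^\nu$. For (iii), shrink $B$ so that the additional hypotheses hold on it. Fix $L\ge2$ such that, for $u\in B$ and $z\in C$,

$$|f(u)|\le L,\qquad(\|F(u)\|+1)\|y-z\|+2\le L .$$

We construct one term for each small $\varepsilon>0$, and then let $\varepsilon\downarrow0$.

*Step 1. Choice of parameters.* Take $K,K',\eta,M,\chi_0,\chi$ from Lemma 3.2, and then $\Pi$ from Lemma 3.1. A superscript $\nu$ marks quantities formed with $\mathscr D^\nu$. Choose $\nu\ge1/\varepsilon$ so large that, for $u\in B$ and $z\in C$, the data differ by at most $\varepsilon$ and

$$|P^\nu-P|\le c_0/8,\qquad\sigma|P_0^\nu-P_0|\le1,\qquad|f^\nu+\Pi^\nu-f-\Pi|<\eta/2 .$$

Form $\psi_r$ with $\mathscr D^\nu$, put $V_r(u)=\max_{z\in C}\psi_r(u,z)$, and define

$$J(u)=f^\nu(u)+\sigma P_0^\nu(u)+\sum_r\mu_rV_r(u)-\langle a,u\rangle-c .$$

Choose $(\omega,a,c)$ so small that

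$$|J-f-\Pi|<\eta\ \text{ on }B,\qquad\|a\|\le\varepsilon,\qquad\sum_r\mu_r\|\omega_r\|_{C^2(C)}\le\varepsilon .$$

In (ii), choose this triple outside the null set of Lemma 4.1 for $h=f^\nu+\sigma P_0^\nu+\chi_0$. In (iii), take instead $a=0$, $c=0$ and $\omega_r=\tau\|\cdot\|^2/2$ with small $\tau>0$.

Let $u\in B$, and let $z$ maximize $\psi_r(u,\cdot)$ over $C$. Comparison with the point $y\in C$ gives

$$\rho_rP^\nu(x,z)\le\rho_rP^\nu(x,y)+L,\qquad\langle F^\nu(u),y-z\rangle\ge-\rho_rP^\nu(x,y)-2\varepsilon . \tag{4.3}$$

Since $\rho_r\ge\varepsilon^{-6}$, we obtain $P(x,z)\le3c_0/4+L\varepsilon^6<c_0$ for small $\varepsilon$. Thus all maximizers lie in $\operatorname{int}C$.

*Step 2. A stationary point with nondegenerate test points.* Replace each $V_r$ in $J$ by the function $V_r^T$ of Lemma 2.2, and call the result $J^T$. For small $T$, Lemma 3.2 applies to $J^T$ and gives $(u_T,t_T)$. Pass to a sequence $T\downarrow0$ with $(u_T,t_T)\to(u,t)$, so that $\|u-\bar u\|\le\varepsilon$.

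Let $Z_r$ be the set of maximizers of $\psi_r(u,\cdot)$. Lemma 2.2(a) provides probability measures $\gamma_r$ on $Z_r$ such that (4.2) holds with integrals in place of the inner sums.

In case (iii), $\psi_r(u,\cdot)$ is strongly concave, so $Z_r$ is a single nondegenerate maximizer.

In case (ii), use Carathéodory's theorem to replace each integral by a convex combination over at most $n+m+1$ points. If some $Z_r$ had a further point, adding it with weight zero would contradict Lemma 4.1. Hence $|Z_r|\le n+m+1$, and the measures $\gamma_r$ themselves define a configuration. By Lemma 4.1, all weights are positive and all Hessians $\nabla^2_{zz}\psi_r$ are nonsingular. At interior maximizers they are therefore negative definite. This proves $(\mathscr B_2)$.

Fix one point $z_r^0\in Z_r$ in each level. The vectors

$$\nabla_u\psi_r(u,z)-\nabla_u\psi_r(u,z_r^0),\qquad z\in Z_r\setminus\{z_r^0\},\quad r=1,\dots,N, \tag{4.4}$$

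are linearly independent. Otherwise we could shift the weights along a dependence, keeping (4.2), until one of them vanished. In case (iii), the family (4.4) is empty.

Put $\alpha_i=\sigma g_i^\nu(x)_+^2$ and $\beta_j=\sigma G_j^\nu(u)_+^2$. Then $(\mathscr B_3)$ holds. By (4.2) and (3.3), the residual in $(\mathscr B_1)$ has norm

$$\|a-\nabla\chi_0(u)+t\nabla\chi(u)\|\le2\varepsilon .$$

*Step 3. The index.* Let $\mathscr S$ be the orthogonal complement of the vectors (4.4). Define $\mathscr S_T$ in the same way at $u_T$, using the continued local maximizers. By linear independence, the orthogonal projections onto $\mathscr S_T$ converge to the projection onto $\mathscr S$.

Let $W\subset\mathscr T\subset\mathscr S$ have dimension $s+1$. For small $T$, its projection onto $\mathscr S_T$ also has dimension $s+1$. By Lemma 3.2, this projection contains a unit vector $d_T$ with

$$\nabla^2(J^T+\chi_0-t_T\chi)(u_T)[d_T]^2\ge0 .$$

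Along a subsequence, $d_T$ converges to a unit vector $d\in W$. Since $d\in\mathscr T$, the rank-one terms in the Hessian of $P_0^\nu$ vanish on $d$, and

$$\sigma\nabla^2P_0^\nu(u)[d]^2=\nabla^2(\alpha^\top g^\nu+\beta^\top G^\nu)(u)[d]^2 .$$

Lemma 2.2(b) and (3.3) now give $0\le Q(d)+\varepsilon$. This proves $(\mathscr B_5)$.

*Step 4. Scaled feasibility.* We have $J(u)+\chi_0(u)-t\chi(u)=0$, so $|J(u)|\le\varepsilon$ and $\Pi(u)\le2L$. By (3.2), $\sigma P_0^\nu(u)\le6L$. Hence (3.1) and (4.3) give

$$\rho_rP_0^\nu(u)\le3L/\mu_r\le3L\varepsilon,\qquad\rho_rP^\nu(x,z)\le4L\quad(z\in Z_r).$$

Because $\rho_r\ge\mu_r^6$, each of $g_i^\nu(x)_+$, $G_j^\nu(u)_+$ and $G_j^\nu(x,z)_+$, $z\in Z_r$, is at most $(12L)^{1/3}\mu_r^{-2}$. The sum in $(\mathscr B_4)$ is therefore $O(\sum_r\mu_r^{-1})=O(\varepsilon)$.

Finally, (4.3) gives $\langle F^\nu(u),y-z\rangle\ge-(3L+2)\varepsilon$ for $z\in Z_r$. As $\varepsilon\downarrow0$, every cluster point $\bar z$ of test points thus satisfies $\bar z\in Y(\bar x)$ and $\langle F(\bar u),\bar y-\bar z\rangle\ge0$. Hence $\bar z\in Z(\bar u)$, which completes $(\mathscr B_0)$.

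The last assertion of (iii) follows from the case $N=1$ of Lemma 3.1. ☐

For comparison with the nonsmooth statement in [1], we record that the same penalty function gives a first-order rule in terms of basic subgradients.

**Proposition 4.1.** *Let the data be locally Lipschitz, and let $\bar u$ be a local optimal solution satisfying (H). There are $u^k\to\bar u$, $\mu^k\to\infty$, points $z_r^k\to z_r\in Z(\bar u)$ with convex weights $\gamma_r^k$, $r=1,\dots,n+m+1$, nonnegative multipliers $\alpha^k,\beta^k,\lambda_r^k$, and subgradients $(\delta^x_{r,j},\delta^y_{r,j})\in\partial G_j(x^k,z_r^k)$ with the following properties.*

*Only violated constraints have positive multipliers, and $F(u)+\sum_j\lambda_{r,j}\delta^y_{r,j}=0$ for all $r$. With $v=\mu\sum_r\gamma_r(y-z_r)$ and $k$ suppressed, the distance from $0$ to*

$$\partial f(u)+\sum_i\alpha_i\partial g_i(u)+\sum_j\beta_j\partial G_j(u)+\partial\langle v,F\rangle(u)+\mu\sum_r\gamma_r\Big(-\sum_j\lambda_{r,j}\delta^x_{r,j},\,F(u)\Big)$$

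*tends to zero.*

*Proof.* Apply Lemma 3.1 with $K=\{\bar u\}$, $\eta=\varepsilon^2/4$, $M=L+1$ and

$$K'=\{u\in B:\|u-\bar u\|\ge\varepsilon,\ f(u)+\|u-\bar u\|^2\le\varepsilon^2/2\}.$$

A minimizer $u$ of $f+\Pi+\|\cdot-\bar u\|^2$ over $B$ has value at most $\varepsilon^2/4$. Hence $\|u-\bar u\|<\varepsilon$ and $\Pi(u)\le2L$. The estimates (4.3) and those of Step 4 apply with the original data and $\omega_r=0$.

Write $\varphi_{\rho_r}(u)=W_r(u,F(u))$, where $W_r(u,w)=\max_{z\in C}\{\langle w,y-z\rangle-\rho_rP(x,z)\}$. Consider a nearby point at which $W_r$ is differentiable, and a maximizer $z$ there, which lies in $\operatorname{int}C$. The function

$$W_r(u,w)-\langle w,y-z\rangle+\rho_rP(x,z)$$

has a local minimum at that point in all variables. Therefore

$$\nabla W_r=\Big(-\sum_j\lambda_j\delta_j^x,\ w,\ y-z\Big),\qquad w+\sum_j\lambda_j\delta_j^y=0,$$

with $\lambda_j=\rho_rG_j(x,z)_+^2$ and $\delta_j\in\partial G_j(x,z)$. These relations persist in limits. Every element of $\partial W_r(u,F(u))$ is a convex combination of such limits [18, Theorem 2.5.1].

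Fermat's rule and the Lipschitz sum and chain rules [17, Corollary 10.9 and Theorem 10.49] give the asserted inclusion with error at most $2\varepsilon$. Reduce the number of points as in Remark 4.1, and let $\varepsilon\downarrow0$ along a suitable sequence. ☐

**Remark 4.2.** The term $\partial\langle v,F\rangle$ cannot be replaced by $\sum_iv_i\partial F_i$, which is the form printed in [1, Definition 5.1]. Take $Y=[0,1]$, $F=x_2-|x_1|$ and $f=x_2$, with no upper-level constraint. The origin is a local solution, and (H) and (1.3) hold. Yet the $x$-residual of that definition is $\|(0,1)+v(\pm1,1)\|\ge1/\sqrt2$. Thus [1, Theorem 5.1] needs this adjustment for nonsmooth $F$.

**Remark 4.3.** Hypothesis (H) cannot simply be omitted. For $G=\min\{y^2+y,\,1-xy\}$, $F=-1$ and $f=-x$, the origin is a local solution with $Z(\bar u)=\{0\}$. The $x$-residual in Proposition 4.1 is then $-1$. If the sets $Y(x)$ are convex, however, (H) can be enforced by adding the lower-level constraint $\|y-\bar y\|^2\le1$, which does not change $\Theta$ near $\bar u$.

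The following example uses the second-order condition where no lower-level multipliers exist.

**Example 4.1.** Let $n=1$, $m=2$, and

$$f=x-2y_1,\qquad F=(y_1-x,\ 1),\qquad G=(-y_1,\ y_1-1,\ y_2^2).$$

Condition (1.3) fails, and the lower-level KKT system has no feasible solution. Near the origin, $\Theta=\{(x,x_+,0)\}$ and $f=-|x|$ on $\Theta$. The origin is a saddle point of order one, with $\pi(u)=x$. By Theorem 4.1, it satisfies (4.1), so that condition does not reject it.

Consider any simple sequence at the origin. The $x$-component of $(\mathscr B_1)$ gives $\mu(y_1-z_1)\to1$. Its $y_1$-component, together with $(\mathscr B_2)$, gives $\mu\lambda_1-\beta_1\to1$. Hence $z_1<0$ eventually, and $\mu z_1\to0$ by $(\mathscr B_4)$. It follows that $y_1>0$ and $\beta_1=0$ eventually. Thus $d=(2,1,0)\in\mathscr T$, and

$$Q(d)\le\mu\max_{e_1}\Big\{-2(1-e_1)-\frac{2\lambda_1}{|z_1|}e_1^2\Big\}=\mu\Big(-2+\frac{|z_1|}{2\lambda_1}\Big)\to-\infty .$$

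No simple sequence has index zero. Theorem 4.1(iii) therefore certifies that the origin is not a local solution.

## 5. RELATIONSHIPS WITH POINTWISE CONDITIONS

We first show how little (4.1) can say when $\mu$ is unbounded.

**Example 5.1.** Let $F=y-x$, $Y=[-1,1]$, and $\nabla f(0,0)=(a,b)$. Take $\mu=k$, $(x,y)=((a+b)/k,\,0)$, $z_r=-a/k$, and all other multipliers zero. Then (4.1) holds at the origin, whatever $a$ and $b$ are. By Theorem 5.1 below, a simple sequence exists only if $a+b=0$.

Throughout the rest of this section, (H) holds, $f,g,F$ are $C^2$, $G$ is $C^3$, and the functions $G_j(x,\cdot)$ are convex for $x$ near $\bar x$. Put $\mathscr L(u,\lambda)=F(u)+\nabla_yG(u)^\top\lambda$, and consider

$$\min_{u,\lambda}f(u)\quad\text{subject to}\quad g(x)\le0,\quad\mathscr L(u,\lambda)=0,\quad0\le\lambda\perp-G(u)\ge0 . \tag{5.1}$$

At a feasible point $(\bar u,\bar\lambda)$, let $I_g=\{i:g_i(\bar x)=0\}$ and

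$$I_+=\{j:\bar\lambda_j>0\},\qquad I_0=\{j:\bar\lambda_j=0=G_j(\bar u)\},\qquad I_-=\{j:G_j(\bar u)<0\}.$$

We recall the notions of [11], allowing degenerate points.

**Definition 5.1.** *MPCC-LICQ* holds at $(\bar u,\bar\lambda)$ if the linear map

$$A(d,l)=\big(\nabla g_{I_g}(\bar u)d,\ \ \nabla G_{I_+\cup I_0}(\bar u)d,\ \ l_{I_0\cup I_-},\ \ \nabla\mathscr L(\bar u,\bar\lambda)(d,l)\big)$$

is onto. The point is *C-stationary* if it is a critical point of

$$\mathbb L=f+\bar\alpha^\top g+\bar\xi^\top G+\bar v^\top\mathscr L-\bar\vartheta^\top\lambda$$

for some multipliers such that $\bar\alpha\ge0$ is supported on $I_g$, $\bar\xi_{I_-}=0$, $\bar\vartheta_{I_+}=0$, and $\bar\xi_j\bar\vartheta_j\ge0$ on $I_0$. Let $I_b=\{j\in I_0:\bar\xi_j<0,\ \bar\vartheta_j<0\}$. The *C-index* is $|I_b|$ plus the number of negative eigenvalues of $\nabla^2\mathbb L(\bar u,\bar\lambda)$ on $\ker A$.

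C-index zero means that the point is M-stationary and that $\nabla^2\mathbb L$ is positive semidefinite on $\ker A$.

**Theorem 5.1.** *Under the assumptions of this section, let $\bar u\in\Theta$ have a simple AKKT sequence of index at most $s$. Suppose that $\mathscr M_{\bar x}(z)=\{0\}$ for all $z\in Z(\bar u)$, and that MPCC-LICQ holds at every feasible point $(\bar u,\lambda)$ of (5.1). Then, for some $\bar\lambda$, the point $(\bar u,\bar\lambda)$ is C-stationary with C-index at most $s$.*

*Proof.* We suppress $k$ and pass to subsequences freely. Let $z\to\bar z\in Z(\bar u)$. If $\lambda$ were unbounded, normalizing the equation in $(\mathscr B_2)$ would produce a nonzero element of $\mathscr M_{\bar x}(\bar z)$. Hence $\lambda\to\bar\lambda$.

Put $v=\mu(y-z)$ and $\xi=\beta-\mu\lambda$. Substituting $(\mathscr B_2)$ into $(\mathscr B_1)$, and using $\mu\tau\to0$, gives

$$\nabla f(u)+\nabla g(u)^\top\alpha+\nabla G(u)^\top\xi+\nabla F(u)^\top v+\mu\big(\nabla G(u)-\nabla G(x,z)\big)^\top\lambda\to0 . \tag{5.2}$$

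*Step 1. We show that $\bar z=\bar y$.* The point $\bar z$ minimizes the convex function $\langle F(\bar u),\cdot\rangle+\bar\lambda^\top G(\bar x,\cdot)$, and $\bar\lambda^\top G(\bar x,\bar z)=0$. On the segment $[\bar y,\bar z]$, the first term is constant and $G(\bar x,\cdot)\le0$. Hence the whole segment consists of minimizers, and $G_j(\bar x,\cdot)$ vanishes on it whenever $\bar\lambda_j>0$. Thus $(\bar u,\bar\lambda)$ is feasible for (5.1). With $a=\bar z-\bar y$, we also have $\nabla_yG_{I_+}(\bar u)a=0$.

By convexity, the function

$$u\mapsto\bar\lambda^\top\big(G(x,y+a)-G(u)-\nabla_yG(u)a\big)$$

is nonnegative near $\bar u$. It vanishes at $\bar u$, so its gradient vanishes there. Dividing (5.2) by $\mu$ therefore yields

$$\nabla g(u)^\top(\alpha/\mu)+\nabla G(u)^\top(\xi/\mu)\to\nabla_u\mathscr L(\bar u,\bar\lambda)^\top a .$$

Here $\alpha$ is eventually supported on $I_g$, and $\xi_{I_-}/\mu\to0$. The active gradients are independent, so $\alpha/\mu$ and $\xi/\mu$ converge. Their limits and $-a$, together with $\nabla_yG_{I_+}(\bar u)a=0$, give a linear relation among the rows of $A$. Consequently $a=0$ and $\xi/\mu\to0$. In particular, $\beta_j>0$ eventually for $j\in I_+$.

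*Step 2. C-stationarity.* Put

$$\vartheta=\mu\big(G(u)-G(x,z)\big)=\nabla_yG(\bar u)v+o(\|v\|).$$

For $j\in I_+$, both $G_j(u)$ and $G_j(x,z)$ are positive, so $(\mathscr B_4)$ gives $\vartheta_j\to0$. Also $\xi_{I_-}=0$ eventually. The last two terms of (5.2) sum to $\nabla_u\mathscr L(\bar u,\bar\lambda)^\top v+o(\|v\|)$.

If $(\alpha,\xi,v)$ were unbounded, normalization would contradict MPCC-LICQ. Hence $(\alpha,\xi,v,\vartheta)\to(\bar\alpha,\bar\xi,\bar v,\bar\vartheta)$, with $\nabla\mathbb L(\bar u,\bar\lambda)=0$ and the required supports.

Let $j\in I_0$. If $\bar\xi_j>0$, then $G_j(u)>0$ eventually, so $\bar\vartheta_j\ge0$ by $(\mathscr B_4)$. If $\bar\xi_j<0$, then $G_j(x,z)>0$ eventually, so $\bar\vartheta_j\le0$. This proves C-stationarity. For $j\in I_b$, condition $(\mathscr B_4)$ also shows that eventually

$$G_j(u)<0,\qquad\beta_j=0,\qquad\mu\lambda_j\to-\bar\xi_j>0 . \tag{5.3}$$

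*Step 3. The C-index.* For $\lambda_j>0$, put $\kappa_j=2\lambda_j/G_j(x,z)$. With $d=(d_x,d_y)$,

$$\begin{aligned}\nabla^2\psi_1(u,z)[(d,e)]^2={}&\sum_i(y_i-z_i)\nabla^2F_i(u)[d]^2+2\langle\nabla F(u)d,d_y-e\rangle-\tau\|e\|^2\\&-\nabla^2(\lambda^\top G)(x,z)[(d_x,e)]^2-\sum_{\lambda_j>0}\kappa_j\langle\nabla G_j(x,z),(d_x,e)\rangle^2 .\end{aligned}$$

Let $l$ be supported on $\{j:\lambda_j>0\}$. Drop the term in $\tau$, and apply $-\kappa_jt^2\le-2l_jt+l_j^2/\kappa_j$ to the last sum. The resulting upper bound is concave in $e$. It is maximized at $e=d_y$ provided that

$$\nabla F(u)d+\nabla_u(\nabla_yG^\top\lambda)(x,z)d+\nabla_yG(x,z)^\top l=0 . \tag{5.4}$$

Under (5.4), we obtain

$$Q(d)\le H_k(d,l)-2\mu\,l^\top\nabla G(u)d+\mu\sum_{\lambda_j>0}l_j^2/\kappa_j, \tag{5.5}$$

where

$$\begin{aligned}H_k(d,l)={}&\nabla^2(f+\alpha^\top g+\xi^\top G+v^\top F)(u)[d]^2\\&+\mu\big(\nabla^2(\lambda^\top G)(u)-\nabla^2(\lambda^\top G)(x,z)\big)[d]^2+2\mu\,l^\top\big(\nabla G(u)-\nabla G(x,z)\big)d .\end{aligned}$$

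Since $G$ is $C^3$ and $\mu(y-z)\to\bar v$, the forms $H_k$ converge to $\nabla^2\mathbb L(\bar u,\bar\lambda)$.

Define $A_k$ like $A$, with the constraint gradients evaluated at $u$ and the last block replaced by the left side of (5.4). Then $A_k\to A$, so the maps $A_k$ have convergent right inverses $R_k$. Let $\mathscr N\subset\ker A$ be a subspace of largest dimension on which $\nabla^2\mathbb L$ is negative definite.

For $b\in\mathbb R^{I_b}$, let $\iota(b)$ be the vector in the range space of $A$ whose $G_j$-entry and $l_j$-entry both equal $b_j$ for $j\in I_b$, and whose other entries vanish. For $w\in\mathscr N$, set

$$(d,l)=w+R_k\big(\iota(b)-A_kw\big).$$

Then $A_k(d,l)=\iota(b)$. Thus (5.4) holds, $l$ is supported on $I_+\cup I_b$, and $l^\top\nabla G(u)d=\|b\|^2$. By (5.3), $d\in\mathscr T$. Moreover, $(\mathscr B_4)$ and (5.3) give

$$\frac\mu{\kappa_j}=\frac{\mu G_j(x,z)}{2\lambda_j}\to0\quad(j\in I_+),\qquad\frac1{\kappa_j}=\frac{\mu G_j(x,z)}{2\mu\lambda_j}\to0\quad(j\in I_b).$$

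The linear maps $(w,b)\mapsto(d,l)$ converge, and their limit sends $(w,0)$ to $w$. Hence (5.5) yields constants $c_1,c_2>0$ such that, for large $k$,

$$Q(d)\le-c_1\|w\|^2+(c_2-\mu)\|b\|^2 .$$

Since $\mu\to\infty$ and $Q(0)=0$, the map $(w,b)\mapsto d$ is injective. These maps are uniformly bounded, so $Q(d)\le-c_3\|d\|^2$ on their ranges, with $c_3>0$ independent of $k$. Condition $(\mathscr B_5)$ now gives $\dim\mathscr N+|I_b|\le s$. ☐

Call a C-stationary point *nondegenerate* if $\bar\alpha_i>0$ on $I_g$, $\bar\xi_j\bar\vartheta_j>0$ on $I_0$, and $\nabla^2\mathbb L$ is nonsingular on $\ker A$. At such points the index bound in Theorem 4.1 is exact.

**Corollary 5.1.** *Under the assumptions of this section, let $\bar u\in\Theta$ have linearly independent active gradients $\nabla_yG_j(\bar u)$, and let $\bar\lambda$ be its unique lower-level multiplier. Suppose that MPCC-LICQ holds at $(\bar u,\bar\lambda)$, and that this point is nondegenerate if it is C-stationary. For every $s$, the following are equivalent:*

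(a) *$\bar u$ is a saddle point of some order at most $s$;*

(b) *$\bar u$ has a simple AKKT sequence of index at most $s$;*

(c) *$(\bar u,\bar\lambda)$ is C-stationary with C-index at most $s$.*

*In particular, $\bar u$ is a local optimal solution if and only if it has a simple AKKT sequence of index zero.*

*Proof.* Linear independence implies Slater's condition. Hence $\varphi_{GF}$ is lower semicontinuous on $\Omega$ near $\bar u$, and $\mathscr M_{\bar x}(z)=\{0\}$ on $Y(\bar x)$. Theorems 4.1(iii) and 5.1 give (a)⇒(b)⇒(c).

For (c)⇒(a), we follow the normal form of [11]. Near $\bar u$, the lower-level multiplier is given by a continuous least-squares formula $\lambda(u)$. Thus $u\mapsto(u,\lambda(u))$ identifies $\Theta$ locally with the feasible set of (5.1).

By MPCC-LICQ, that set has local $C^2$ coordinates

$$a_i=-g_i\ge0\ \ (i\in I_g),\qquad0\le b_j=-G_j\perp\lambda_j\ge0\ \ (j\in I_0),\qquad w\in\ker A .$$

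In these coordinates,

$$f-f(\bar u)=\sum_{I_g}\bar\alpha_ia_i+\sum_{I_0}(\bar\xi_jb_j+\bar\vartheta_j\lambda_j)+\tfrac12\nabla^2\mathbb L[w]^2+o\big(\|(a,b,\lambda_{I_0})\|+\|w\|^2\big).$$

Split $w=(w_-,w_+)$ according to the signs of the eigenvalues, and put $\pi=(w_-,(b_j-\lambda_j)_{j\in I_b})$. Define $\Gamma(w_-,t)$ by $b_j=(t_j)_+$ and $\lambda_j=(-t_j)_+$ for $j\in I_b$, with the given $w_-$ and all remaining coordinates zero.

By nondegeneracy, the expansion is nonpositive on the image of $\Gamma$ and nonnegative on $\Theta\cap\pi^{-1}(0)$ near $\bar u$. So $\bar u$ is a saddle point whose order is the C-index. ☐

Some regularity is to be expected in such a converse. In degenerate problems, local minimizers of the gap penalty can converge to a strict local maximizer [19, Example 2].

**Remark 5.1.** Suppose that $G$ is affine in $y$ and that $s=0$ in Theorem 5.1. Suppose also that no pair $(\bar\xi_j,\bar\vartheta_j)$, $j\in I_0$, consists of a zero and a negative number. Then all these pairs are nonnegative. For a large fixed $\mu$, the point $z=\bar y-\bar v/\mu$ belongs to $Z(\bar u)$, and $\beta=\bar\xi+\mu\bar\lambda\ge0$. With these choices, both expressions in (4.1) vanish at $\bar u$. Thus $\bar u$ is a KKT point in the sense of [1], although the penalty multipliers of the sequence are unbounded.

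## 6. CONCLUSION

Local boundedness of the lower-level sets suffices for a second-order AKKT condition at every local solution of (1.1), and for a Morse index bound at every saddle point in the sense of Definition 3.1. For Lipschitz data, the condition is expressed through smooth approximations. For regular, nondegenerate problems with smooth data and a convex lower level, simple sequences of index zero characterize local optimality.

Our passage to pointwise conditions covers only simple sequences and convex lower levels. We leave open its extension to nonconvex sets and to sequences with several levels.
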